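# Consecutive Levels of k-Cycle Elimination Are Exponentially Separated in Robust Branch-Price-and-Cut

Claude

*Autonomous unpublished manuscript*

Column-generation methods for routing often price paths that may contain cycles, but none of length $k$ or less. A larger $k$ gives a better bound and a harder subproblem, so one may hope to keep $k$ small and recover the bound by cutting and branching. We prove that, in the worst case, not even one level can be recovered efficiently. Our model allows branching on any integer disjunction in the arc variables of the pricing network, and any split cut in these variables.

For every fixed $k\ge3$, we construct acyclic networks with $N$ tasks and 0/1 costs on which the root bound with $k$-cycle elimination is optimal, whereas $(k-1)$-cycle elimination requires $2^{N^{1/6-o(1)}}$ nodes and cuts. Even a bound within a factor $N^{1/4-\varepsilon}$ of the optimum requires $2^{N^{2\varepsilon/3-o(1)}}$, for fixed $0<\varepsilon\le 1/4$. For $k\ge5$, the same holds for the vehicle-routing problem with time windows (VRPTW) on sparse digraphs, with time-indexed variables. For the capacitated VRPTW with variables indexed by time but not by load, we obtain $2^{\Omega(N/k)}$ for every $k\ge2$. When all resources are indexed, the separation disappears for the VRPTW if $k=2$, or if $k$ and the fleet size are fixed. No complexity-theoretic assumption is used.

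*Key words:* cycle elimination; column generation; vehicle routing; branch-and-cut; proof complexity

## 1. Introduction

The shortest-path problem with resource constraints and $k$-cycle elimination (SPPRC-$k$-cyc) provides a scale of pricing problems between unrestricted and elementary paths. Irnich and Villeneuve (2006) showed that the number of labels exceeds that of the unrestricted problem by a factor depending on $k$ alone. With $k\in\{3,4,5\}$, they solved VRPTW instances that had resisted 2-cycle elimination combined with cuts and branching. They observed a trade-off between the effort spent in pricing and the size of the search tree.

The pricing side of this trade-off has a worst-case analysis. This paper is about the tree side. Cuts and branching decisions on arc variables are called *robust*, because their dual values only change arc costs in the pricing network (Fukasawa et al. 2006). If polynomially many robust steps could always make up for a lower level of cycle elimination, then higher levels would be only a computational convenience.

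One must allow strong steps for this question to be meaningful. Disjoint copies of a small instance with a gap defeat branching on single arcs, but a few cuts per copy repair them. We therefore allow disjunctions with arbitrary integer coefficients, and we charge each cut only the size of a branching argument for its validity.

We show that a single level can be worth exponentially many such steps.

- In task networks, where nodes without a task are allowed, this holds for every fixed $k\ge3$ with all arc variables available (Theorem 2). Short proofs at level $k-1$ even miss the optimum by a polynomial factor.
- For the VRPTW, the same statement holds for every fixed $k\ge5$ (Theorem 3).
- If the variables are indexed by time but not by load, a stronger size bound holds for the VRPTW for every $k\ge2$ (Theorem 4).

In all three cases, the root bound at level $k$ equals the optimum. The construction behind the first two results lets cycle elimination prove that a bipartite graph with a perfect matching has no small vertex cover. Each vehicle carries one bit through a switching network, stored only in the tasks it has recently performed. The bit survives at level $k$ and is lost at level $k-1$.

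Sections 2 and 3 define the master programs and the proof model, and Section 4 reviews earlier work. Section 5 gives a criterion for large trees. Section 6 applies it to task networks, and Section 7 treats the VRPTW, including two cases in which cuts do suffice. Conclusions follow in Section 8.

## 2. Master Programs with k-Cycle Elimination

A *task network* is an acyclic digraph $D=(V,A)$ with a source $s$, a sink $s'$, and integer arc costs $c$. Every other node carries at most one task, and several nodes may carry the same task. This is the setting of discretized networks in Irnich and Villeneuve (2006, Section 7.3).

A *route* is an $s$–$s'$ path. We assume that every node lies on a route and that every route performs a task. A route has a *cycle of length $\ell$* if two equal tasks are $\ell$ positions apart in its task sequence. It is *$k$-cycle-free* if it has no cycle of length at most $k$.

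Let $a_{uR}$ be the number of times route $R$ performs task $u$. The *master program at level $k$* is

$$lb(k)=\min\Big\{\sum_R c(R)\lambda_R:\ \sum_R a_{uR}\lambda_R=1\text{ for all tasks }u,\ \lambda\ge0\Big\},\tag{1}$$

where $R$ ranges over the $k$-cycle-free routes. We call $\lambda_R$ the *weight* of $R$ and denote the integer optimum by $opt$. A feasible $\lambda$ induces the arc flow $x=\sum_R\lambda_R\chi^R$, where $\chi$ denotes an incidence vector. The set of these flows is the polytope $X_k$.

A VRPTW instance consists of a digraph on the customers and a depot, with arc costs, positive integer travel times, time windows, demands, and a capacity. Service starts as early as possible, and waiting is allowed. Its task network has a node for each state (customer, time, load), and the tasks are the customers.

We call the arc variables of this network *resource-indexed*. Summing over loads gives the *time-indexed* variables $x_{ij}^t$, the flow that leaves $i$ for $j$ at time $t$. When these are used, $X_k$ denotes the corresponding projection. Without demands, the two kinds of variables coincide.

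All logarithms are to base 2.

## 3. Branching Proofs and Robust Cuts

A *branching tree* is a binary tree in which every inner node carries a disjunction

$$\pi x\le\pi_0\quad\text{or}\quad\pi x\ge\pi_0+1,$$

with integer $\pi$ and $\pi_0$ of any magnitude. The *region* of a node is defined by the inequalities on its path from the root. Every integer vector lies in the region of some leaf. The *size* of the tree is its number of leaves, and the tree *refutes* a set $X$ if no leaf region meets $X$.

For an integer $g$, a *level-$k$ proof of the bound $g$* is a branching tree that refutes $\{x\in X_k:cx\le g-1\}$. Branching on arcs, on the number of vehicles, and on whether a customer is served by a given time are special cases.

Let $P$ be the set that remains to be refuted at some node. A *derivation* of a cut $\pi x\ge\pi_0$ is a branching tree that refutes $P\cap\{\pi x\le\pi_0-1\}$. Here $\pi$ and $\pi_0$ are integer; scaling and rounding a rational cut only strengthens it.

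**Lemma 1** *Suppose a branch-price-and-cut run at level $k$ establishes the bound $g$ with $S$ leaves, using cuts with derivations of sizes $\sigma_1,\sigma_2,\dots$. Then there is a level-$k$ proof of $g$ of size at most $S+\sum_i\sigma_i$.*

**Proof:** Where a cut is added, branch on $\pi x\le\pi_0-1$ or $\pi x\ge\pi_0$. Attach its derivation to the first child and continue the run at the second. ∎

Chvátal–Gomory cuts have derivations of size 1, and split cuts have derivations of size 2. Subtour-elimination and rounded capacity inequalities have size 1. Indeed, on $X_k$ the flow into a nonempty customer set is positive, and it is at least the demand of the set divided by the capacity. A lower bound on proof size thus bounds the total number of nodes and such cuts, even if separation and the choice of disjunctions are free.

## 4. A Review of Lower Bounds on Tree Size

The worst-case analysis of cycle elimination has concerned the subproblem. Besides the label bound of Irnich and Villeneuve (2006), Fluschnik et al. (2024) give an algorithm and a conditional lower bound for walks without short color repetitions. We know of no earlier separation of consecutive levels by proof size.

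Branching with general disjunctions is the stabbing-planes system of Beame et al. (2018). Exponential bounds for polytopes with exponentially many facets are due to Dadush and Tiwari (2020) and Dey et al. (2023). Hiding sets (Kaibel and Weltge 2015) give bounds of the same kind, as discussed by Gläser and Pfetsch (2024). We use a hiding set in Section 7.2.

For compact formulations, Pudlák (1997) converted cutting-plane proofs into monotone real circuits, and Dash (2010) extended this to split cuts. The closest work to ours is Gläser and Pfetsch (2024), who converted general branching trees into such circuits. They obtained a bound of $2^{\Omega(N^{1/6-\varepsilon})}$ for clique-coloring programs with $N$ variables. Lemma 2 below follows their method, including the binary search on the smaller subtree.

Our circuit bound follows Cavalar et al. (2025), who combined the approximation method of Razborov (1985) with a sunflower lemma for matchings. Lemma 3 is their argument with a different random graph. In Lemma 4, we adapt their proof to real gates, in the spirit of Pudlák, and to small vertex covers. For Boolean circuits, a stronger bound for this gap problem is used by Andrades (2026). Our main contribution is the construction of instances for which these tools apply at level $k-1$ while the linear program at level $k$ is exact.

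Two kinds of cuts can restore the stronger bound directly. Cuts on the master variables can forbid repeated visits, but they change the pricing problem (Contardo et al. 2014) and lie outside our model. Robust cuts can also be read off the dual solution of the stronger decomposition (Chen et al. 2023). On our instances, Lemma 1 shows that such robust cuts cannot all have short derivations at the lower level.

## 5. A Lower Bound from Matchings and Vertex Covers

Call the two sides of $K_{n,n}$ *rows* and *columns*. Let $\mathcal M$ be the set of its perfect matchings, and let $\mathcal C$ be the family of vertex sets of size less than $g$. For a vertex set $C$, let $E(C)$ be the set of edges with an end in $C$.

A set $X$ has the *matching–cover property for $(n,g)$* if there are integer vectors $x'(M)$, $M\in\mathcal M$, and $x''(C)$, $C\in\mathcal C$, such that the following holds. Whenever random elements $M\in\mathcal M$ and $C\in\mathcal C$ satisfy

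$$\Pr[e\in M]\le\Pr[e\in E(C)]\quad\text{for all edges }e,\tag{2}$$

the point $\mathbb E\,x'(M)+\mathbb E\,x''(C)$ belongs to $X$.

**Theorem 1** *There are absolute constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$ and $\sqrt n\log^3n\le g\le n$, every branching tree refuting a set with the matching–cover property has size at least*

$$S(n,g):=2^{\,c_0(g^2/n)^{1/3}/\log^{5/3}n}.$$

The proof occupies the rest of this section.

### 5.1. From Trees to Monotone Circuits

In a *monotone circuit*, every input and gate takes values in a finite totally ordered set. Each gate applies a nondecreasing function to at most two earlier inputs or gates. We identify an edge set with its incidence vector $z\in\{0,1\}^{n^2}$. A circuit *separates* if it outputs 1 on every $M\in\mathcal M$ and 0 on $E(C)$ for every $C\in\mathcal C$.

**Lemma 2** *If a tree of size $S$ refutes a set with the matching–cover property, then some separating monotone circuit has at most $(n^2+S)S^{\gamma}$ gates, where $\gamma=O(\log n)$.*

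**Proof:** Put $B=n^2+S$, $\beta=\lceil\log(n!+1)\rceil$, and $\gamma=\log(2\beta+4)$. Substitute $x=x'(M)+x''(C)$. The inequalities on the path to a node $v$ then read $f_i(M)\le\psi_i(C)$ for $i=1,\dots,d$, with integer-valued $f_i,\psi_i$ and $d<S$.

We construct a 0/1-valued monotone circuit $F_v(z,\theta)$, with $\theta_i\in f_i(\mathcal M)$, such that

- (a) $F_v(z,\theta)=1$ if some $M\in\mathcal M$ satisfies $M\subseteq z$ and $f(M)\le\theta$;
- (b) $F_v(z,\theta)=0$ if some $C\in\mathcal C$ satisfies $z\subseteq E(C)$ and $\theta\le\psi(C)$.

It will have at most $BS_v^\gamma$ gates, where $S_v$ is the number of leaves below $v$. At the root, this is the assertion.

*Leaves.* Consider the convex hull of the vectors $(f(M)-\psi(C),\,\chi^M-\chi^{E(C)})$. It contains no nonpositive vector, since otherwise (2) would give a point of $X$ in the leaf region. By strict separation, there are vectors $\xi,\mu\ge0$ with

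$$\xi f(M)+\mu\chi^M>\xi\psi(C)+\mu\chi^{E(C)}\quad\text{for all }M,C.$$

Let $F_v$ test whether $\xi\theta+\mu z\ge\min_M(\xi f(M)+\mu\chi^M)$. This satisfies (a) and (b) and takes at most $B$ gates.

*Inner nodes.* Let the children have $S'\le S''$ leaves and circuits $F',F''$. Write their additional inequalities as $f_0\le\psi_0$ and $-f_0\le-\psi_0-1$, respectively. Let $t^*$ be the least $t\in f_0(\mathcal M)$ with $F'(z,\theta,t)=1$. Define

$$F_v(z,\theta)=F''(z,\theta,-t^*),$$

and let $F_v=0$ if $t^*$ does not exist.

In case (a), $t^*$ exists and $t^*\le f_0(M)$, so $F''$ outputs 1. In case (b), an existing $t^*$ satisfies $t^*\ge\psi_0(C)+1$, so $F''$ outputs 0.

It remains to compute $-t^*$ with monotone gates. List the values of $f_0$, with repetitions if necessary, as $t_1\ge\dots\ge t_{2^\beta-1}$. Binary search finds the largest index $i^*$ with $F'(z,\theta,t_{i^*})=1$, or $i^*=0$ if there is none, in $\beta$ rounds.

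Suppose a gate holds the number $b$ formed by the bits found so far. Take a copy of $F'$ whose values are pairs, ordered lexicographically. Replace each input $y$ among $z,\theta$ by $(b,y)$. Replace the last input by $(b,t_i)$, where $i$ is the next index to test, which is determined by $b$. Replace each gate function $\phi$ by

$$((b_1,y_1),(b_2,y_2))\mapsto(\min\{b_1,b_2\},\,\phi(y_1',y_2')).$$

Here $y_j'=y_j$ if $b_j$ attains the minimum, and otherwise $y_j'$ is the largest value of its domain. All these maps are nondecreasing. The copy outputs $(b,F'(z,\theta,t_i))$, which we identify with the new number $2b+F'(z,\theta,t_i)$.

Finally, $-t_{\max\{i^*,1\}}$ and the test $i^*\ge1$ are nondecreasing in $i^*$. The total number of gates is at most

$$\beta(BS'^\gamma+B)+BS''^\gamma+3\le B\big((2^\gamma-1)S'^\gamma+S''^\gamma\big)\le B(S'+S'')^\gamma,$$

where the last step uses $S'\le S''$ and $\gamma\ge1$. ∎

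### 5.2. Sunflowers of Matchings

We use the following estimate of Rao (2020) and Tao, which sharpens Alweiss et al. (2021). It is stated as Theorem 3 in Bell et al. (2021).

**Spread Lemma** *There is a constant $B_0\ge1$ with the following property. Let $m\ge2$, $0<\delta,\epsilon\le1/2$, and $\rho\ge B_0\delta^{-1}\log(m/\epsilon)$. Let a family of at least $\rho^m$ sets of size $m$ be given, such that each nonempty set $T$ lies in at most $\rho^{m-|T|}$ members. Then a random set containing each element independently with probability $\delta$ contains a member with probability greater than $1-\epsilon$.*

The conclusion is immediate for $m=1$ as well. For a small absolute constant $c_1>0$, put

$$\kappa=\Big\lfloor c_1\Big(\frac{g^2}{n\log^2n}\Big)^{1/3}\Big\rfloor,\quad\delta=\frac g{4n},\quad\epsilon=n^{-6\kappa},\quad\rho=\frac{B_0}{\delta}\log\frac{4\kappa}{\epsilon},\quad r=6\kappa\rho^2.$$

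Since $r=O(\kappa^3n^2g^{-2}\log^2n)$, we can choose $c_1$ so that $r\le n/8$. For large $n$, we also have $1\le\kappa\le n/4$.

For the rest of Section 5, let $C$ contain each of the $2n$ vertices independently with probability $\delta$. Its expected size is $g/2$, so $\Pr[C\in\mathcal C]\ge1/2$.

**Lemma 3** *Let $1\le\ell\le2\kappa$. Any family of more than $r^\ell$ matchings of size $\ell$ has a nonempty subfamily $\mathcal G$ and a matching $K$, properly contained in every member of $\mathcal G$, such that*

$$\Pr[\,K\subseteq E(C)\text{ and no member of }\mathcal G\text{ lies in }E(C)\,]\le\epsilon.$$

**Proof:** Color the vertices uniformly at random with $\ell$ colors. Call a matching *good* if each edge has equally colored ends and different edges have different colors. This happens with probability $\ell!/\ell^{2\ell}\ge(3\ell)^{-\ell}$. Fix a coloring with at least $\rho^{2\ell}$ good members. A good matching $M$ is determined by its vertex set $V(M)$.

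Choose an inclusion-maximal set $T$ with $|T|<2\ell$ that lies in $V(M)$ for at least $\rho^{2\ell-|T|}$ good members. The empty set qualifies, so $T$ exists. Let $\mathcal G$ consist of these members. By maximality, the sets $V(M)\setminus T$ satisfy the hypotheses of the Spread Lemma. Hence $C$ contains one of them with probability at least $1-\epsilon$.

Let $K$ consist of the equally colored pairs in $T$. Every $M\in\mathcal G$ properly contains $K$, and each edge of $M\setminus K$ has an end outside $T$. Thus $K\subseteq E(C)$ and $V(M)\setminus T\subseteq C$ imply $M\subseteq E(C)$. ∎

### 5.3. Lower Bound on the Number of Gates

**Lemma 4** *For large $n$, every separating monotone circuit has at least $2^{\kappa-2}$ gates.*

**Proof:** For each input or gate $y$, we build a family of matchings, called *terms*, each with a value in the domain of $y$. The empty matching is always a term. There are at most $r^\ell$ terms of size $\ell$, and none of size greater than $\kappa$. Let $\tilde y(z)$ be the largest value of a term contained in $z$.

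A uniformly random $M\in\mathcal M$ contains a given matching of size $\ell\le2\kappa$ with probability at most $(2/n)^\ell$. It therefore contains one of $r^\ell$ given terms of that size with probability at most $4^{-\ell}$.

The input $z_e$ has the terms $\varnothing$ and $\{e\}$, with values 0 and 1. A gate $y=\phi(y_1,y_2)$ is treated in three steps.

1. For each term of $y_1$ and each term of $y_2$ whose union is a matching, create this union. Its value is $\phi$ of the two values, and among duplicates we keep the largest. The resulting function is at most $\phi(\tilde y_1,\tilde y_2)$, with equality on perfect matchings.

2. While there are more than $r^\ell$ terms of some size $\ell\ge1$, apply Lemma 3 to them. Delete a member of $\mathcal G$ of least value, and give that value to $K$ unless $K$ already has a larger one. This never lowers the function. It raises it at $E(C)$ only in the event bounded in Lemma 3. Each repetition reduces the total size of the terms, which is initially at most $2\kappa(n^2+1)^{2\kappa}\le n^{5\kappa}$. So an increase at $E(C)$ occurs with probability at most $n^{-\kappa}\le2^{-\kappa}$.

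3. Delete all terms of size greater than $\kappa$. This never raises the function. It lowers it at a random $M$ with probability at most $\sum_{\ell>\kappa}4^{-\ell}\le2^{-\kappa}$.

Suppose there are fewer than $2^{\kappa-2}$ gates, and let $F$ be the output. By monotonicity and the union bound, each of the events

$$\tilde F(M)\ge F(M)\qquad\text{and}\qquad\tilde F(E(C))\le F(E(C))$$

has probability greater than $3/4$.

The second event occurs for some $C\in\mathcal C$, so the empty term of $F$ has value 0. Then $\Pr[\tilde F(M)=1]\le\sum_{\ell\ge1}4^{-\ell}=1/3$. This contradicts the bound on the first event. ∎

**Proof of Theorem 1:** Lemmas 2 and 4 give $2^{\kappa-2}\le2n^2S^{\gamma+1}$. The assumption on $g$ implies $\kappa=\Omega(\log^{4/3}n)$. Hence $\log S=\Omega(\kappa/\log n)$. ∎

## 6. Separating Consecutive Levels for k ≥ 3

**Theorem 2** *For every $k\ge3$ and $n\ge n_0$, there is a task network with $\Theta(kn^2)$ tasks, nodes, and arcs, and with costs in $\{0,1\}$, such that*

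1. *$lb(k)=opt=n$;*
2. *for every integer $g$ with $\sqrt n\log^3n\le g\le n$, every level-$(k-1)$ proof of the bound $g$ has size at least $S(n,g)$.*

For fixed $k$, the number of tasks is $N=\Theta(n^2)$. Taking $g=n$ and $g=\lceil n/N^{1/4-\varepsilon}\rceil$ gives the bounds stated in the abstract.

### 6.1. Construction of the Network

We first replace $K_{n,n}$ by a bipartite graph $H$ of maximum degree 3, with sides $J$ and $L$.

Each row and each column becomes a path with $2n-1$ vertices, called its *line*. The line of row $i$ begins and ends in $J$, and its $J$-vertices are $j_{i1},\dots,j_{in}$. The line of column $h$ begins and ends in $L$, and its $L$-vertices are $l_{1h},\dots,l_{nh}$. The *cross edge* $j_{ih}l_{ih}$ represents the edge $ih$ of $K_{n,n}$.

Every $M\in\mathcal M$ extends by line edges to a unique perfect matching $\hat M$ of $H$. This is because deleting its matched vertex splits each line into paths with an even number of vertices.

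Each edge $e$ receives a rank $p(e)$ at its $J$-end and a rank $q(e)$ at its $L$-end:

| Edges | $(p(e),q(e))$ |
|---|---|
| along a row line | alternately $(1,3)$ and $(3,1)$ |
| along a column line | alternately $(2,2)$ and $(1,3)$ |
| cross edges | $(2,1)$ |

The ranks at any vertex are distinct.

Give each vertex $v$ three tasks $u_{v,1},u_{v,2},u_{v,3}$. For each edge $e=jl$, identify $u_{j,p(e)}$ with $u_{l,q(e)}$ and call this task $u_e$. The $u$-tasks that are not identified with another are *fillers*. There are also tasks $w_e$ for the cross edges, $\alpha_j$ for $j\in J$, and $\omega_l$ for $l\in L$.

The network is made of the following pieces, each with its own inner nodes.

- **Junctions.** Every vertex of $H$ has a junction. For $k\ge5$, a $J$-junction is a path of $k-4$ nodes and an $L$-junction is one node, and each of these nodes has a task of its own. For $k\in\{3,4\}$, every junction is a single node. It has a task of its own if $k=4$ and it belongs to $J$, and no task otherwise.
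- **Entries.** The source has an arc to a node carrying $\alpha_j$. From there, junction $j$ is reached by one arc (the *short* entry) or through $u_{j,3},u_{j,2},u_{j,1}$ (the *long* entry).
- **Links.** For each edge $e=jl$, junction $j$ is connected to junction $l$. The link is one arc for a line edge, and it passes through $w_e$ for a cross edge.
- **Exits.** A node carrying $\omega_l$ has an arc to the sink. It is reached from junction $l$ by one arc (the *short* exit) or through $u_{l,1},u_{l,2},u_{l,3}$ (the *long* exit). If $l$ has a cross edge $e$, there is also a *detour* exit through $w_e,u_{l,2},u_{l,3}$.
- **Helpers.** The fillers, and the tasks $u_e$ and $w_e$ of cross edges, are called *optional*. Each optional task $u$ has a helper task $\eta_u$ and two routes, with task sequences $(\eta_u)$ and $(\eta_u,u)$.

The short entries of the vertices $j_{i1}$ and the short exits of the vertices $l_{1h}$ cost 1. All other arcs cost 0.

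A *main route* consists of an entry, a link, and an exit, joined by two junctions. It performs exactly $k-3$ junction tasks.

**Lemma 5** *(a) A main route with a long entry and a long or detour exit is not $k$-cycle-free. (b) A main route is $(k-1)$-cycle-free unless it combines a cross link with a detour.*

**Proof:** Let $e$ be the edge of the link. Only $u_e$ and $w_e$ can occur twice.

If $e$ is a line edge, then $u_e$ repeats exactly when the entry is long and the exit is not short. This includes the detour, since a line edge has rank 2 or 3 at an $L$-vertex with a cross edge. The cycle has length $p(e)+q(e)-1+(k-3)=k$.

If $e$ is a cross edge, then $u_e$ repeats exactly when both entry and exit are long. Counting $w_e$, the cycle has length $p(e)+q(e)+(k-3)=k$. With a detour, $w_e$ repeats at distance at most 2. ∎

### 6.2. The Bound at Level k

Consider a solution of (1) at level $k$. The weight through each junction is 1, because of the tasks $\alpha_j$ and $\omega_l$. Let $y_j$ be the weight on the long entry of $j$, and let $y_l$ be the weight on the short exit of $l$.

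For a line edge $e=jl$, the equation of task $u_e$ reads $y_j+(1-y_l)=1$. Thus $y$ is constant on each line. Denote its value by $y_i^{\rm row}$ or $y_h^{\rm col}$.

By Lemma 5(a), every route with a long entry has a short exit, so $\sum_{j\in J}y_j\le\sum_{l\in L}y_l$. A row line has one more vertex in $J$ than in $L$, and a column line has one more in $L$ than in $J$. Hence $\sum_iy_i^{\rm row}\le\sum_hy_h^{\rm col}$, and the cost is

$$\sum_i(1-y_i^{\rm row})+\sum_hy_h^{\rm col}\ \ge\ n.\tag{3}$$

### 6.3. Fractional Solutions at Level k − 1

For a set $C$ of rows and columns, *mark* the vertices on the lines of rows outside $C$ and of columns in $C$. Select entries and exits as follows.

- A marked $j$ takes its long entry, and an unmarked $j$ takes its short entry.
- A marked $l$ takes its short exit.
- An unmarked $l$ takes the detour if it has a cross edge outside $E(C)$, and its long exit otherwise.

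These pieces cost $|C|$ in total. For $M\in\mathcal M$, select also the links of $\hat M$. Put one unit of flow on the selected pieces, on all junctions, and on the arcs into the $\alpha_j$ and out of the $\omega_l$.

Let $n_u$ count the occurrences of task $u$ in this selection. For a line edge, $n_{u_e}=1$, since its ends are both marked or both unmarked. A filler occurs at most once. For a cross edge $e=ih$, the task $u_e$ occurs in an entry only if $i\notin C$, and in an exit only if $i\in C$, so it too occurs at most once. Finally,

$$n_{w_e}=\mathbf 1[e\in M]+\mathbf 1[e\notin E(C)].\tag{4}$$

For each optional $u$, add flow $n_u$ on the route $(\eta_u)$ and flow $1-n_u$ on $(\eta_u,u)$. The latter may be negative. The resulting integer vector has the form $x'(M)+x''(C)$, has cost $|C|$, and covers every task exactly once.

If $C$ is the set of all rows, then all $n_u\le1$, and we obtain an integer solution of cost $n$. Together with (3), this proves part 1 of Theorem 2.

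**Lemma 6** *The set $\{x\in X_{k-1}:cx\le g-1\}$ has the matching–cover property for $(n,g)$.*

**Proof:** Let random $M\in\mathcal M$ and $C\in\mathcal C$ satisfy (2). They induce distributions on the entries of each $j$, on the links into each $l$, and on the exits of each $l$.

For each $l$, draw a link and an exit from these distributions. By (2), the probabilities of the cross link and of the detour sum to at most 1. We can therefore couple the two draws so that these events never occur together. Given the link $jl$, draw an entry of $j$ independently. Give each resulting main route its probability as its weight. By Lemma 5(b), all these routes are $(k-1)$-cycle-free.

Links and exits receive their expected flows. So do entries, because $\sum_l\Pr[jl\in\hat M]=1$ for every $j$. Give the helper routes the weights $\mathbb E\,n_u$ and $1-\mathbb E\,n_u$, which are nonnegative by (2) and (4).

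This is a solution of (1) at level $k-1$. Its flow is $\mathbb E\,x'(M)+\mathbb E\,x''(C)$ and its cost is $\mathbb E|C|\le g-1$. ∎

Lemma 6 and Theorem 1 prove part 2 of Theorem 2. ∎

**Remark 1** The root solution at level $k$ can be made integer. Fix an optimal integer solution $x^*$, multiply all costs by $|A|+1$, and add 1 on each arc not used by $x^*$. The routes of $x^*$ are internally disjoint, so $x^*$ becomes the unique optimum at level $k$. Since all arc flows are at most 1, every flow of old cost at most $n-1$ is still cheaper than $x^*$ by at least 1. A level-$(k-1)$ proof of optimality therefore still has size at least $S(n,n)$.

## 7. Application: Search Trees for the VRPTW

In the VRPTW, all copies of a task are one customer. A walk may thus enter a customer along one piece and leave along another. We first show that time windows exclude such walks from the master program.

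### 7.1. All Resources Indexed, k ≥ 5

**Theorem 3** *For $k\ge5$ and $n\ge n_0$, both assertions of Theorem 2 hold for a VRPTW instance without demands, with time-indexed variables. The instance has $\Theta(kn^2)$ customers and arcs, costs in $\{0,1\}$, unit travel times, and time horizon $O(n^2+k)$.*

**Proof:** Every inner node of the network in Section 6 now carries a task. Merge the nodes with equal tasks into one customer, and let the source and sink represent the depot.

Let $m=|J|=|L|$, and number each side by $\nu\in\{0,\dots,m-1\}$. Put $T=5m+k$ and $T'=T+5m+1$. The time windows are as follows, where a single number denotes a one-point window.

| Customer | Window |
|---|---|
| $\alpha_j$ | $5\nu(j)+1$ |
| $i$th customer of junction $j$ | $5\nu(j)+4+i$ |
| junction $l$ | $T+5\nu(l)+1$ |
| $\omega_l$ | $T+5\nu(l)+5$ |
| helpers | $T'$ |
| $u$-customers | $[0,T'+1]$ |
| $w$-customers | $[T,T'+1]$ |

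Vehicles leave the depot at time 0. Every route of the task network is a feasible walk. Each piece starts at a fixed time, so each network arc corresponds to one time-indexed arc. This integer linear map carries Lemma 6 and the solution of cost $n$ over to the VRPTW.

To carry over (3), we show that every walk of positive weight in (1) is a route of the task network. A walk that starts with a helper is one of its two helper routes, because of the windows. Every other walk starts with some $\alpha_j$, and these walks have total weight $m$.

Such a walk contains at most one $\omega$-customer, since it must then return to the depot. It contains at most one $J$-junction, since the next customer is served at time $T$ or later. It also contains at most one $L$-junction. Indeed, junction $l$ is entered only from a $J$-junction or from its own $w_e$, and $w_e$ is entered only from a $J$-junction, from $l$, or from a helper.

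Each of these three classes has $m$ members, all to be covered once. Hence every walk of positive weight that starts with an $\alpha$-customer contains exactly one member of each class.

The weights of the walks from $\alpha_j$ through junction $j'$ form a doubly stochastic matrix. The windows force $\nu(j')\ge\nu(j)$, so the matrix is triangular and therefore the identity. In the same way, a walk through junction $l$ ends with $\omega_l$. Between its two junctions, the walk can only follow a link.

It remains to examine entries and exits. Each arc between two $u$-customers joins consecutive ranks of some vertex of $H$, which we call its *owner*. Distinct vertices share at most one $u$-customer, and they share none if they are on the same side.

Suppose a walk does not go directly from $\alpha_j$ to junction $j$. It then visits at most three customers in between, all $u$-customers, starting with $u_{j,3}$ and ending with $u_{j,1}$. There is no arc between these two, so there is a middle customer $u$. If $j$ owns one of the two arcs at $u$, then $u=u_{j,2}$. Otherwise, both owners are in $L$ and share $u$, so they are equal. This vertex would share two customers with $j$, which is impossible. Thus the walk follows the long entry.

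The same argument applies to an exit that starts with $u_{l,1}$. An exit that starts with $w_e$ must continue with $u_{l,2}$ and $u_{l,3}$, so it is the detour. ∎

**Remark 2** For fixed $k$, the bound also covers the 2-path cuts of Kohl et al. (1999). Such a cut requires a flow of at least 2 into a set $U$ that one vehicle cannot serve.

Routes of positive weight make at most $k+6$ customer visits. If $|U|>k+6$, the inflow therefore exceeds 1, and the cut has a derivation of size 1. Otherwise, branch on the total flow of every arc inside $U$. In a nonempty leaf with inflow at most 1, at least $|U|-1$ of these arcs have flow 1. They contain no cycle, so they form a path through all of $U$, and some feasible route follows it. This contradicts the choice of $U$. The derivation has size at most $2^{(k+6)^2}$.

### 7.2. Load Not Indexed, k ≥ 2

**Theorem 4** *For every $k\ge2$ and odd $n\ge3$, there is a capacitated VRPTW instance with $n(k+3)$ customers, unit travel times, and costs in $\{0,1\}$, such that $lb(k)=opt=1$. Every level-$(k-1)$ proof of the bound 1 in time-indexed variables has size at least*

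$$\binom n{(n+1)/2}\ge\frac{2^n}{n+1}.$$

*This remains true if all inequalities valid for the integer solutions of the uncapacitated instance are added free of charge.*

**Proof:** There are $n$ stages, each with two lanes. The bottom lane of stage $i$ is a single customer $o_i$. The top lane is a path $v_{i,0},\dots,v_{i,k}$. A further customer $w_i$ can be inserted *early*, between $v_{i,0}$ and $v_{i,1}$, or *late*, between $v_{i,k-1}$ and $v_{i,k}$. Using both insertions creates a cycle of length exactly $k$.

The end of each lane has arcs to the starts of both lanes in the next stage. The depot has arcs to $v_{1,0}$ and $o_1$, and the lane ends of stages $n-1$ and $n$ have arcs to the depot. All these arcs cost 0. One more arc, of cost 1, leads from the depot to $v_{n,0}$.

Put $t_i=(i-1)(k+3)$. Customers $v_{i,0}$ and $o_i$ are served at time $t_i+1$. Customer $v_{i,h}$ is served at time $t_i+h+2$ for $1\le h<k$, and $v_{i,k}$ at time $t_i+k+3$. The window of $w_i$ is $[t_i+2,t_i+k+2]$. Customers $v_{i,0}$ and $w_i$ have demand 1, all others have demand 0, and the capacity is $n$.

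At level $k$, a walk visits $w_i$ at most once, and only after $v_{i,0}$. Both are covered once, so every walk of positive weight visits both or neither. Its load is thus even and at most $n-1$. The walks that start in stage 1 have total weight 2 and carry at most $2n-2$ of the $2n$ units of demand. The other walks cost 1 and carry 2 units each. Hence $lb(k)\ge1$.

Cost 1 is attained as follows. Two vehicles share the first $n-1$ top lanes equally and serve all bottom lanes, and a third serves the last top lane.

Now let $Y$ be a set of $(n+1)/2$ stages. Its *heavy* path takes the top lanes of the stages in $Y$, with early insertions, and the bottom lanes elsewhere. Its *light* path takes the remaining lanes, with late insertions. Their loads are $n+1$ and $n-1$. The sum $x(Y)$ of their time-indexed incidence vectors is an integer solution of the uncapacitated instance, of cost 0.

For $Y\ne Y'$, choose $i\in Y\setminus Y'$ and $i'\in Y'\setminus Y$. Move the early visit of $w_i$ from the heavy path of $Y$ to the light path of $Y'$. Move the early visit of $w_{i'}$ from the heavy path of $Y'$ to the light path of $Y$. All four walks now have load $n$ and are $(k-1)$-cycle-free. Together, they use the same arcs at the same times as before.

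With weights $1/2$, they show that $(x(Y)+x(Y'))/2\in X_{k-1}$. This point has cost 0 and satisfies all the free inequalities. Leaf regions are convex, so no leaf contains two of the vectors $x(Y)$. Each of them lies in some leaf, and the bound follows. ∎

Here 2-path cuts are covered for every $k$. Those caused by time windows are free, and those caused by demand are implied by rounded capacity inequalities.

### 7.3. Two Cases in Which Cuts Suffice

The next result shows that Theorem 3 cannot extend to $k=2$ or to a fixed fleet. It also shows that the instances of Theorem 4 depend on the load not being indexed. Inequalities of the type used in part (a) are known for time-dependent formulations; see Abeledo et al. (2013).

**Theorem 5** *Consider a VRPTW instance with resource-indexed variables, whose network has arc set $A$. Suppose the bound $g$ has a level-$k$ proof of size $S$, where $k\ge2$.*

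*(a) If $k=2$, it has a level-1 proof of size at most $S+|A|$.*

*(b) If every flow in $X_1$ has value at most $m$, it has a level-1 proof of size at most $S\,|A|^{O(km)}$.*

**Proof:** (a) For a state $v$ and a customer $i$, let $x(v)$ be the flow through $v$. Let $x(i,v)$ and $x(v,i)$ be its parts that come from $i$ and go to $i$. Add the cuts

$$x(i,v)+x(v,i)\le x(v).$$

At most $|A|$ of them are nontrivial. A violation by 1 forces $x(i,v)=x(v,i)=1$, which is a subtour disconnected from the depot. So each cut has a derivation of size 1.

These cuts are Hall's conditions for pairing the inflow and outflow at $v$ so that no flow returns to the customer it came from. Following the pairings from the source decomposes $x$ into 2-cycle-free routes. The cuts thus reduce $X_1$ to $X_2$, and Lemma 1 applies.

(b) Fix a leaf of the given proof. The points of $X_1$ in its region with $cx\le g-1$ lie outside the cone of the $k$-cycle-free routes. Hence there is an integer vector $d$ with $dx<0$ at these points and $d(R)\ge0$ for all such routes. It suffices to derive $dx\ge0$ with total size $|A|^{O(km)}$.

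Order the nodes topologically as $v_1=s,v_2,\dots,s'$. Let $A_i$ contain the arcs with tail among the first $i$ nodes, and let $B_i\subseteq A_i$ contain those with a later head. A *trace* at $i$ is a path that ends with an arc of $B_i$ and either has $k$ arcs or is shorter and starts at $s$. A *snapshot* $\Gamma$ is a set of at most $m$ traces with distinct last arcs. There are $|A|^{O(km)}$ snapshots.

Let $\Phi(\Gamma)$ be the sum, over its traces, of the least $d$-cost of a $k$-cycle-free path from $s$ that ends with the trace. Put

$$\Delta_\Gamma(x)=\sum_{a\text{ in }\Gamma}(1-x_a)+\sum_{a\in B_i\text{ not in }\Gamma}x_a .$$

By induction on $i$, we derive the cuts

$$\sum_{a\in A_i}d_ax_a+(m+1)\|d\|_1\,\Delta_\Gamma(x)\ge\Phi(\Gamma),\tag{5}$$

read as $\Delta_\Gamma\ge1$ when $\Phi(\Gamma)=\infty$.

Branch on $\Delta_\Gamma\le0$ or $\Delta_\Gamma\ge1$. In the second branch, (5) holds because $0\le x\le1$. In the first, the case $i=1$ is immediate. For $i>1$, if no last arc of $\Gamma$ leaves $v_i$, then $v_i$ has no flow, and (5) for $i-1$ applies.

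Otherwise, unless the branch is empty, exactly one last arc $a$ leaves $v_i$. Remove $a$ from its trace. If the trace does not start at $s$, branch successively on the arcs entering its first node, and prepend the one with flow 1. Each nonempty leaf gives a snapshot $\Gamma'$ at $i-1$ with $\Delta_{\Gamma'}=0$. The states on the original trace all have flow 1, so they belong to distinct customers. Therefore $\Phi(\Gamma)\le\Phi(\Gamma')+d_a$, and (5) follows from the cut for $\Gamma'$. This derivation has size $O(|A|)$.

Finally, branch on the arcs entering the sink, and then backwards along at most $k$ arcs of each route. Each path of this tree tests an arc at most once and fixes at most $km+1$ arcs to 1, so the tree has size $|A|^{O(km)}$. Every nonempty leaf has $\Delta_\Gamma=0$ for a snapshot whose traces end at the sink. There $\Phi(\Gamma)\ge0$, and (5) gives $dx\ge0$. ∎

## 8. Conclusions

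We have shown that the trade-off between cycle elimination and tree search can be exponential at a single level. Raising a fixed level by one changes the worst-case number of labels by a constant factor. Yet it can replace an exponentially large proof by one linear program, even when that proof may use general disjunctions and split cuts on every arc of the pricing network. For task networks this happens at every $k\ge3$, and short proofs at the lower level miss the optimum by a polynomial factor.

For the VRPTW with time-indexed variables and capacities, every level $k\ge2$ is separated from the one below. With all resources indexed, level 2 can be replaced by polynomially many cuts with short derivations, and no fixed level $k\ge5$ can. The cases $k=3$ and $k=4$ of this last model remain open. Our instances use sparse digraphs with non-Euclidean costs, and we do not claim that the exponent $1/6$ is best possible.
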